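\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Vs}{V_{\mathrm{s}}}

\title{Robust Patrol with Arbitrary Travel Times:\\ A Held--Karp Bound and Guarantees for Simple Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single patroller travels among several locations and, while searching location $i$, detects an attacker there at rate $\lambda_i$. The goal is to minimize the long-run expected detection time at the worst location. Mellor, Glazebrook, Lin and Shone showed that the optimal value is $\Lambda=\sum_i 1/\lambda_i$ when travel takes no time. For arbitrary travel times satisfying the triangle inequality, we prove that every schedule has value at least $0.98(\Lambda+H)$, where $2H$ is the Held--Karp bound on the length of a tour. On lines, trees and symmetric rings, an explicit cycle that visits each location once is then within a factor $1.34$ of the optimum over all schedules. On trees this factor cannot be lowered below $\coth 1\approx1.313$. For any symmetric travel times, such a cycle within a factor $1.7$ can be found in polynomial time. We also prove the conjecture of Mellor et al.\ on repeated cycles, and solve the problem exactly for two locations and for identical, equally spaced locations on a ring.
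\end{abstract}

\section{Introduction}

A guard who is responsible for several distant sites loses time in two ways. Finding a hidden intruder takes a long search, and moving to the next site takes a long journey. Short searches waste effort on travel, while long searches leave the other sites unattended. The usual compromise is to repeat one tour of the sites. It is natural to ask how much a more elaborate schedule could gain.

\citet{mellor} formulate this question with exponential detection and an attacker who selects the worst protected location. When all travel times are zero, they show that the optimal expected detection time is $\Lambda=\sum_i1/\lambda_i$ (their Theorem 3.3). For positive travel times they compare particular patterns. A \emph{simple cycle}, which visits each location once, is at least as good as a pattern that follows the same tour twice (their Theorem 4.2), and they conjecture the same for any number of repetitions. On a line, however, sweeping back and forth beats every simple cycle, and their examples show that sweeping can be beaten in turn. They leave the general problem open, and give no lower bound on its value that involves the travel times.

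Several related models assume that detection is immediate. \citet{alamdari} give logarithmic approximations for the largest weighted time between visits. \citet{kempe} give an $O(\log n)$ approximation for a weighted quadratic objective, whose unweighted form corresponds to ours with infinite detection rates. In search games, \citet{gal} solves the problem of finding a hider on a tree from a known starting point, using the \emph{equal branch density} distribution. \citet{alpern} extends this to asymmetric travel times and search costs. These search results concern one search that cannot overlook the hider. A patroller can overlook an attacker, and can leave part of the network half searched and come back later.

In this paper we bound the optimal value $V^*$ over all schedules, periodic or not, for all travel times that satisfy the triangle inequality. Let $2H$ be the value of the Held--Karp relaxation of the shortest tour problem. Our contributions are as follows.
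\begin{enumerate}
\item We prove that $V^*$ is at least each of $0.98(\Lambda+H)$, $\Lambda+H/2$ and $H+\Lambda\ln2$. The constant $\ln 2$ is best possible, and $0.98$ cannot be raised to $1$. On lines, trees and symmetric rings we also have $V^*\le(\Lambda+H)\coth1$, where the constant is again best possible.
\item On lines, trees and symmetric rings, following a shortest tour and searching location $i$ for $2/\lambda_i$ time units is within a factor $1.34$ of optimal. There are trees on which every simple cycle loses a factor arbitrarily close to $\coth1>1.313$. In polynomial time we obtain the factor $1.7$ for all symmetric travel times, and $23$ for asymmetric ones.
\item We prove Conjecture 4.3 of \citet{mellor}. We also show that no schedule beats the best simple cycle if there are two locations, or if the detection rates are equal and some tour uses only shortest possible moves.
\end{enumerate}
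The lower bound uses Gal's distribution, and the laminar dual solutions of the Held--Karp relaxation that appear in \citet{stv} and \citet{tv}. We connect them to patrol through a variational bound on the detection time.

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:single} studies one location, and Section~\ref{sec:simple} applies the results to simple cycles. Section~\ref{sec:tree} proves the lower bound on trees, and Section~\ref{sec:general} transfers it to every network. Section~\ref{sec:examples} examines the constants through examples, and Section~\ref{sec:conc} concludes.

\section{The Patrol Model}\label{sec:model}

We use the model of \citet{mellor}. There are $n\ge2$ locations, forming the set $[n]$. The travel times $d_{ij}\ge0$ satisfy $d_{ii}=0$ and the triangle inequality, and need not be symmetric. A \emph{schedule} is a sequence of visits $(i_1,t_1),(i_2,t_2),\ldots$ of infinite total duration. In the $k$th visit the patroller searches $i_k$ for $t_k$ time units, and then travels to $i_{k+1}$. An attacker at $i$ is detected at rate $\lambda_i>0$ while $i$ is searched, and at no other time.

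Let $\Gamma_i(t)$ be the expected time to detect an attacker who arrives at $i$ at time $t$, and put
\[
v_i=\limsup_{T\to\infty}\frac1T\int_0^T\Gamma_i(t)\,dt .
\]
The \emph{value} of the schedule is $\max_iv_i$. A schedule is \emph{cyclic} if it repeats a finite pattern, and is a \emph{simple cycle} if each location occurs once in the pattern. Write $V^*$ for the infimum of the value over all schedules, and $\Vs$ for the infimum over simple cycles.

A \emph{tour} is a Hamiltonian cycle, and $D$ is the length of a shortest one. Define
\[
m_i=\frac1{\lambda_i},\qquad \Lambda=\sum_{i=1}^nm_i,\qquad \Delta=\max_{i,j}\frac{d_{ij}+d_{ji}}2 .
\]
The Held--Karp bound is
\begin{equation}\label{eq:HK}
2H=\min\Big\{\sum_{i\ne j}d_{ij}f_{ij}:\ f\ge0,\ \ \sum_{j}f_{ij}=\sum_jf_{ji}\ \ (i\in[n]),\ \sum_{i\in S,\,j\notin S}f_{ij}\ge1\ \ (\emptyset\ne S\subsetneq[n])\Big\}.
\end{equation}
Every tour is feasible, so $2H\le D$. We also have $\Delta\le H$. Indeed, by the max-flow min-cut theorem a feasible $f$ contains a unit flow from $i$ to $j$. The remainder is a unit flow from $j$ to $i$, so $f$ costs at least $d_{ij}+d_{ji}$.

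\begin{theorem}\label{th:main}
For every patrol problem,
\begin{equation}\label{eq:lower}
V^*\ \ge\ \Lambda+H-\min\Big\{\frac{\Lambda+H}{50},\ \frac\Delta2,\ (1-\ln2)\Lambda\Big\}.
\end{equation}
For every tour of length $D'$ and every $u>0$, the simple cycle that follows this tour and searches each location $i$ for $2u/\lambda_i$ time units has value at most
\begin{equation}\label{eq:upper}
(D'/2+u\Lambda)\coth u .
\end{equation}
\end{theorem}

With no travel times, \eqref{eq:lower} reads $V^*\ge\Lambda$, and \eqref{eq:upper} tends to $\Lambda$ as $u\to0$. This recovers the value in Theorem 3.3 of \citet{mellor}.

In a \emph{tree network}, $d_{ij}$ is the time along the path from $i$ to $j$ in a tree whose edge times may depend on direction. Line networks are a special case. In a \emph{symmetric ring}, $d_{ij}$ is the shortest-path distance in an undirected cycle through the locations.

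\begin{cor}\label{cor:main}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose $D=2H$, as holds for every tree network and every symmetric ring. Then
\[
0.98(\Lambda+D/2)\le V^*\le\Vs\le(\Lambda+D/2)\coth1 .
\]
Moreover, a shortest tour with search times $2/\lambda_i$ has value at most
\[
\min\Big\{1.34,\ \frac{\coth1}{1-\Delta/(2\Lambda+D)}\Big\}\,V^* .
\]
\item A simple cycle of value at most $1.7\,V^*$ can be computed in polynomial time if travel times are symmetric. Without symmetry, the same holds with $23\,V^*$.
\end{enumerate}
\end{cor}

We first show that lower bounds need only be proved for cyclic schedules.

\begin{lem}\label{le:cyclic}
The infimum of the value over cyclic schedules is $V^*$.
\end{lem}

\begin{proof}
Take a schedule of value less than $V$. For all $i$ and all large $T$ we have $\int_0^T\Gamma_i\le VT$. Since $\Gamma_i(0)\le t+\Gamma_i(t)$ for all $t$, we also have $\Gamma_i(0)<\infty$. Let
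\[
q_i(t)=\int_0^t\Pr(\text{an attacker arriving at $i$ at time $s$ is undetected at time $t$})\,ds .
\]
Fubini's theorem gives $\int_0^Tq_i\le VT$. As $q_i(0)=0$ and $q_i'\le1$, it follows that $q_i(T)^2/2=\int_0^Tq_iq_i'\le VT$.

Form a pattern that follows the schedule until time $T$, completes any journey in progress, searches every location for $T^{1/4}$ time units, and returns to the start. Its length is $T+b$ with $b=O(T^{1/4})$. Let $\tilde\Gamma_i$ refer to the resulting cyclic schedule. Then $\tilde\Gamma_i=O(T)$ uniformly, and hence
\[
\tilde\Gamma_i(T)\le b+e^{-\lambda_iT^{1/4}}O(T)=O(T^{1/4}).
\]
The two schedules agree up to time $T$, so $\tilde\Gamma_i(0)\le\Gamma_i(0)+\tilde\Gamma_i(T)$ and
\[
\int_0^{T+b}\tilde\Gamma_i\le VT+q_i(T)\tilde\Gamma_i(T)+b\big(b+\tilde\Gamma_i(0)\big)=VT+O(T^{3/4}).
\]
Divide by $T+b$ and let $T\to\infty$.
\end{proof}

From now on schedules are cyclic, with cycle length $c$. We assume that each location is searched for a positive time in every cycle, since otherwise the value is infinite.

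\section{A Single Location}\label{sec:single}

Fix a location and drop its subscript. Let $h(t)$ be $1$ while it is searched and $0$ otherwise. A \emph{test function} is a continuous, piecewise continuously differentiable function $\phi$ of period $c$ that is constant on each interval where $h=0$. Its \emph{energy} is
\[
\En(\phi)=\int_0^ch\,\Big(\lambda\phi^2+\frac{(\phi')^2}{\lambda}\Big)\,dt .
\]

\begin{lem}\label{le:test}
Every test function satisfies $\int_0^c\phi\,dt\le\sqrt{c\,v\,\En(\phi)}$.
\end{lem}

\begin{proof}
The function $\Gamma(t)=\int_t^\infty\exp(-\lambda\int_t^sh)\,ds$ is periodic. As in the proof of Theorem 3.2 of \citet{mellor}, it satisfies $1=\lambda h\Gamma-\Gamma'$. Multiply this equation by $\Gamma$, and separately by $\phi$, and integrate over a cycle. Integration by parts and the identity $\phi'=h\phi'$ give
\[
cv=\int_0^c\lambda h\Gamma^2,\qquad \int_0^c\phi=\int_0^ch\Gamma\,(\lambda\phi+\phi') .
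\]
By the Cauchy--Schwarz inequality, $(\int_0^c\phi)^2\le cv\int_0^ch(\lambda\phi+\phi')^2/\lambda$. The last integral is $\En(\phi)$, because $\int_0^ch\phi\phi'=\int_0^c\phi\phi'=0$.
\end{proof}

The choice $\phi=1$ shows that a location searched for a fraction $r$ of the time has
\begin{equation}\label{eq:leaf}
v\ge1/(\lambda r),
\end{equation}
which is the bound in Theorem 3.2 of \citet{mellor}. A better choice takes account of the number of visits. Define
\[
F(c,s,k)=\frac{2c-s}{\lambda c}+\frac{(c-s)^2}{2ck\tanh(\lambda s/(2k))},
\]
and note that $F(c,s,k)=F(c/k,s/k,1)$. Equation (12) of \citet{mellor} states, after rearrangement, that a location searched once per cycle for $x$ time units has $v=F(c,x,1)$.

\begin{proposition}\label{pr:visits}
Suppose a location receives $k$ visits per cycle, with durations $x_1,\ldots,x_k$ and total duration $s$. Then $v\ge F(c,s,k)$. Equality holds if the visits are equally long and evenly spaced. The inequality is strict if $s<c$ and the durations are not all equal.
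\end{proposition}

\begin{proof}
Let $\Theta=\sum_j\tanh(\lambda x_j/2)$ and $a=(c-s)/(2\Theta)$. Take $\phi=1/\lambda+\psi$, where $\psi=a$ between visits and
\[
\psi(t)=a\,\frac{\cosh(\lambda(t-\tau_j))}{\cosh(\lambda x_j/2)}
\]
during the $j$th visit, whose midpoint is $\tau_j$. During that visit,
\[
2\phi-\lambda\phi^2-(\phi')^2/\lambda=1/\lambda-(\psi\psi')'/\lambda ,
\]
and this integrates to $x_j/\lambda-2a^2\tanh(\lambda x_j/2)$. Lemma~\ref{le:test} implies $cv\ge2\int_0^c\phi-\En(\phi)$, so
\[
cv\ge\frac{2c-s}\lambda+2a(c-s)-2a^2\Theta=\frac{2c-s}\lambda+\frac{(c-s)^2}{2\Theta}.
\]
By strict concavity, $\Theta\le k\tanh(\lambda s/(2k))$, with equality only for equal durations. Finally, equal and evenly spaced visits give $v=F(c/k,s/k,1)=F(c,s,k)$.
\end{proof}

\section{A Simple Cycle}\label{sec:simple}

With $r=x/c$ and $u=\lambda x/2$, we can write
\[
F(c,x,1)=\frac c2\Big(\frac{1-(1-r)^2}{u}+(1-r)^2\coth u\Big).
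\]
Since $0<1/u\le\coth u$, it follows that
\begin{equation}\label{eq:sandwich}
\Big(1-\frac xc\Big)^2\,\frac c2\coth\frac{\lambda x}2\ \le\ F(c,x,1)\ \le\ \frac c2\coth\frac{\lambda x}2 .
\end{equation}
The simple cycle in Theorem~\ref{th:main} has $c=D'+2u\Lambda$ and $\lambda_ix_i/2=u$ for all $i$. The right-hand inequality therefore proves \eqref{eq:upper}.

The next theorem settles Conjecture 4.3 of \citet{mellor}.

\begin{theorem}\label{th:conj}
Suppose a pattern follows one tour $k$ times, with search times $x_{i1},\ldots,x_{ik}$ at location $i$. The simple cycle on that tour with search times $\sum_jx_{ij}/k$ is at least as good at every location. It is strictly better at each location whose $k$ search times are not all equal.
\end{theorem}

\begin{proof}
Averaging leaves unchanged the duration of $k$ tours and the total search time at each location. It makes the visits to every location equally long and evenly spaced. Apply Proposition~\ref{pr:visits} to each location.
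\end{proof}

In two cases the comparison extends to all schedules.

\begin{theorem}\label{th:exact}
We have $V^*=\Vs$ if either of the following holds:
\begin{enumerate}[(a)]
\item $n=2$;
\item all detection rates are equal and $D=nd$, where $d=\min_{i\ne j}d_{ij}$.
\end{enumerate}
In case (b), $V^*=\inf_{x>0}F(n(x+d),x,1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:cyclic} it suffices to consider a cyclic schedule. Merge consecutive visits to the same location. In case (a) the pattern now alternates between the two locations, and Theorem~\ref{th:conj} applies.

In case (b), let location $i$ receive $k_i$ visits of total duration $s_i$, and let $\bar k$ and $\bar s$ be the averages over $i$. Each visit is followed by a journey of length at least $d$, so $\bar s\le c/n-d\bar k$. Concavity gives
\[
\frac1n\sum_ik_i\tanh\frac{\lambda s_i}{2k_i}\le\bar k\tanh\frac{\lambda\bar s}{2\bar k}.
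\]
Together with Proposition~\ref{pr:visits} and the inequality $\sum a_i^2/b_i\ge(\sum a_i)^2/\sum b_i$, this yields $\max_iv_i\ge F(c,\bar s,\bar k)$. Since $F$ decreases in $s$ on $(0,c]$,
\[
\max_iv_i\ge F(c,c/n-d\bar k,\bar k)=F(n(x+d),x,1),\qquad x=\frac c{n\bar k}-d>0 .
\]
The right side is the value of a shortest tour with all search times equal to $x$.
\end{proof}

For equal detection rates, case (b) covers equally spaced rings, equal travel times between all pairs, and more generally all Hamiltonian graphs with equal edge lengths.

\section{The Case of a Tree}\label{sec:tree}

In this section the locations are the leaves of an undirected tree with nonnegative edge lengths. Between searches the patroller follows paths in the tree at unit speed. Our aim is the following result.

\begin{theorem}\label{th:tree}
Suppose the tree has total length $H$, and any two locations are at distance at most $\Delta$. Then the value $V$ of every cyclic schedule is at least the right side of \eqref{eq:lower}.
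\end{theorem}

By \eqref{eq:leaf}, searching takes at least a fraction $\Lambda/V$ of the time. If each edge were crossed in both directions at rate at least $1/(2V)$, travel would take at least a fraction $H/V$, and we would have $V\ge\Lambda+H$. Some edges may be crossed less often. We show that the patroller must then spend nearly all the time saved in the parts of the tree beyond those edges.

\subsection{Branches and Sorties}

A \emph{branch} is a rooted tree built by the three rules below. The rules also define its \emph{mass} $m$ and a probability distribution $p$ on its locations.
\begin{enumerate}
\item A single location $i$ is a branch, with mass $m_i=1/\lambda_i$ and $p_i=1$.
\item An \emph{extension} joins the root of a branch to a new root by a \emph{top edge} of length $\ell\ge0$. The mass increases by $\ell$, and $p$ is unchanged.
\item A \emph{union} identifies the roots of several branches. The masses add, and $p$ is the mixture of their distributions with weights proportional to mass.
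\end{enumerate}
The mass of a branch $B$ is thus its length plus $\Lambda_B=\sum_{i\in B}m_i$. The distribution $p$ is the equal branch density distribution of \citet{gal}, with location $i$ counted as an extra length $m_i$. Our tree is a branch for any choice of root, including a new vertex that subdivides an edge.

A \emph{sortie} into $B$ is a finite sequence of edge crossings and searches in $B$ that begins and ends at its root. Let $x$ be its duration. Let $s_i(t)$ be the time spent searching $i$ in its first $t$ time units, with $s_i(t)=x_i:=s_i(x)$ for $t\ge x$. Define
\[
P(t)=\sum_{i\in B}p_i\min\Big\{1,\frac{s_i(t)}{2m_i}\Big\},\qquad C=P(x).
\]
We call $C\in[0,1]$ the \emph{coverage} of the sortie. The next lemma is a version of Gal's bound that applies to incomplete searches.

\begin{lem}\label{le:cover}
Every sortie into a branch of mass $m$ satisfies
\begin{align}
x&\ge2mC+\sum_i(x_i-2m_i)^+,\label{eq:c1}\\
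\int_0^tP&\le\frac{t^2}{4m}\qquad\text{for all }t\ge0.\label{eq:c2}
\end{align}
\end{lem}

\begin{proof}
We use induction on the construction of the branch. Both claims are immediate for a single location, and for an empty sortie.

Consider a nonempty sortie into the extension of a branch of mass $m_0$ by an edge of length $\ell$, so that $m=m_0+\ell$. Deleting the crossings of this edge leaves a sortie into the smaller branch, with function $P_0$ and the same coverage. The deleted time is at least $2\ell\ge2\ell C$, which proves \eqref{eq:c1}. Next, $P(t)=0$ for $t\le\ell$, and $P(t)\le P_0(t-\ell)$ afterwards. If $0\le t-\ell\le2m_0$, then
\[
t^2\ge(t-\ell)^2+2\ell(t-\ell)\ge(t-\ell)^2\frac m{m_0},
\qquad\text{so}\qquad
\int_0^tP\le\frac{(t-\ell)^2}{4m_0}\le\frac{t^2}{4m}.
\]
If $t-\ell>2m_0$, then $\int_0^{2m_0}P_0\le m_0$ and $P_0\le1$ give
\[
\int_0^tP\le m_0+(t-\ell-2m_0)=t-m\le\frac{t^2}{4m}.
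\]

Now consider a union of branches $B_j$ with masses $M_j$. The parts of the sortie in $B_j$ form a sortie into $B_j$, with function $P_j$. Adding \eqref{eq:c1} over these sorties proves \eqref{eq:c1} for the union. Let $\tau_j(t)$ be the time spent in $B_j$ up to time $t$, and put $R_j(\tau)=M_jP_j(\tau)-\tau/2$. Since $\sum_j\tau_j(t)\le t$,
\[
mP(t)-t/2\le\sum_jR_j(\tau_j(t)).
\]
It suffices to show that each term on the right has a nonpositive integral over $[0,t]$. The times spent in $B_j$ contribute $\int_0^{\tau_j(t)}R_j$, which is nonpositive by \eqref{eq:c2} for $B_j$. At any other time, the activity completed so far in $B_j$ is itself a sortie, so the integrand is nonpositive by \eqref{eq:c1}.
\end{proof}

Coverage is piecewise linear in the search times, whereas test functions of low energy decay exponentially. The following lemma compares the two shapes. It is proved in the Appendix.

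\begin{lem}\label{le:profile}
Let $u>1$ and $\varepsilon=\min\{0.07(u-1),(1-\ln2)/2\}$. There is $a\in(0,1)$ such that
\[
\int_0^u(1+a^2)e^{-2a\sigma}\,d\sigma=1
\qquad\text{and}\qquad
e^{-a\sigma}\ge\max\{1-\varepsilon-\sigma/2,\ 2-2\varepsilon-u\}\quad(0\le\sigma\le u).
\]
\end{lem}

We can now build test functions on a sortie. Here $\En_i$ denotes the energy at location $i$, integrated over the sortie.

\begin{lem}\label{le:sortie}
For every sortie into a branch $B$ of mass $m$, there are continuous, piecewise continuously differentiable functions $\phi_i$ on $[0,x]$, for $i\in B$, with the following properties. Each $\phi_i$ equals $1$ at both ends and is constant while $i$ is not searched. Moreover $\sum_ip_i\En_i(\phi_i)=2C$, and
\begin{equation}\label{eq:sortie}
\sum_ip_i\int_0^x\phi_i\ \ge\ 2mC-\min\big\{0.14(x-2mC),\ 2(1-\ln2)\Lambda_BC\big\}.
\end{equation}
\end{lem}

\begin{proof}
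Put $u_i=x_i/(2m_i)$. If $u_i\le1$, take $\phi_i=1$ and $\varepsilon_i=0$. The energy is then $2u_i$. If $u_i>1$, take $a_i$ and $\varepsilon_i$ from Lemma~\ref{le:profile} and set
\[
\phi_i(t)=e^{-a_i\sigma_i(t)},\qquad\sigma_i(t)=\frac{\min\{s_i(t),\,x_i-s_i(t)\}}{m_i}\in[0,u_i].
\]
The energy is then $2\int_0^{u_i}(1+a_i^2)e^{-2a_i\sigma}d\sigma=2$. Hence $\sum_ip_i\En_i(\phi_i)=2C$.

To prove \eqref{eq:sortie}, we compare with a longer sortie. For each $i$ with $u_i>1$, insert $2m_i\varepsilon_i$ units of search at $i$ just before its first search, and the same amount just after its last. The inserted time is $\delta=4\sum_im_i\varepsilon_i$, and the coverage remains $C$. Using hats for the longer sortie, define
\[
\omega_i(t)=1+\min\Big\{1,\frac{\hat x_i}{2m_i}\Big\}-\min\Big\{1,\frac{\hat s_i(t)}{2m_i}\Big\}-\min\Big\{1,\frac{\hat x_i-\hat s_i(t)}{2m_i}\Big\}.
\]
We have $\omega_i\le1$ at all times. At times inherited from the original sortie, we claim that $\omega_i\le\phi_i$. This is clear if $u_i\le1$. Otherwise Lemma~\ref{le:profile} gives
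\[
\omega_i=\Big(1-\varepsilon_i-\frac{\sigma_i}2\Big)^++\Big(1-\varepsilon_i-u_i+\frac{\sigma_i}2\Big)^+
\le\max\Big\{0,\ 1-\varepsilon_i-\frac{\sigma_i}2,\ 2-2\varepsilon_i-u_i\Big\}\le\phi_i .
\]
Consequently $\sum_ip_i\int_0^x\phi_i\ge\sum_ip_i\int_0^{\hat x}\omega_i-\delta$.

The longer sortie run backwards is also a sortie of coverage $C$. If $\check P$ is its function, then
\[
\sum_ip_i\omega_i(t)=1+C-\hat P(t)-\check P(\hat x-t).
\]
By \eqref{eq:c1}, $\hat x=x+\delta\ge2mC+\delta$. Apply \eqref{eq:c2} up to time $2mC$, and use $\hat P\le C$ afterwards, to obtain $\int_0^{\hat x}\hat P\le C\hat x-mC^2$. The same holds for $\check P$. Therefore
\[
\sum_ip_i\int_0^x\phi_i\ \ge\ (1-C)\hat x+2mC^2-\delta\ \ge\ 2mC-C\delta .
\]
Finally, the definition of $\varepsilon_i$ gives both $\delta\le2(1-\ln2)\Lambda_B$ and $\delta\le0.14\sum_i(x_i-2m_i)^+$. By \eqref{eq:c1}, the latter is at most $0.14(x-2mC)$.
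\end{proof}

\subsection{The Time Spent in a Branch}

Fix a cyclic schedule of value $V$. For a branch $B$ of the tree, let $r_B$ be the fraction of time spent searching its locations or crossing its edges. If an edge $e$ is crossed $N_e$ times per cycle in each direction, put $z_e=2VN_e/c$. If its length is $\ell$, then crossing it takes a fraction $z_e\ell/V$ of the time.

We treat the two estimates in \eqref{eq:sortie} together. Let $(\xi,\gamma)$ be either of the pairs
\[
(1,\ 25/57)\qquad\text{and}\qquad(\ln2,\ 1/2).
\]
The \emph{weight} $w(B)$ is the length of $B$ plus $\xi\Lambda_B$, and we put $\mu_B=w(B)/V$.

\begin{proposition}\label{pr:branch}
If $B$ is the extension consisting of an edge $e$ and the whole tree on one side of it, then for some $y\in[0,\sqrt{z_e}]$,
\begin{equation}\label{eq:branch}
r_B\ge\mu_By^2+2\gamma(1-y).
\end{equation}
\end{proposition}

\begin{proof}
In each cycle the time in $B$ consists of $N_e$ sorties. Let $Z\le N_e$ be the sum of their coverages, and put $y=\sqrt{2VZ/c}\le\sqrt{z_e}$. For $i\in B$, define $\phi_i$ by Lemma~\ref{le:sortie} on each sortie, and let it be $1$ at all other times. This is a test function for $i$. By Lemma~\ref{le:test} and the concavity of the square root,
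\[
\sum_ip_i\int_0^c\phi_i\le\sqrt{2cVZ}=cy .
\]
Now sum the first estimate in \eqref{eq:sortie} over the sorties, add the time outside $B$, and divide by $c$. As $2Z/c=y^2/V$, we obtain
\[
y\ge1-r_B+\frac mVy^2-0.14\Big(r_B-\frac mVy^2\Big).
\]
Since $1/1.14=50/57$, this is \eqref{eq:branch} for the first pair. The second estimate gives
\[
y\ge1-r_B+\frac{m-(1-\ln2)\Lambda_B}{V}\,y^2,
\]
which is \eqref{eq:branch} for the second pair.
\end{proof}

Define
\[
\Psi(\mu)=\min_{0\le y\le1}\{\mu y^2+2\gamma(1-y)\}=
\begin{cases}\mu,&0\le\mu\le\gamma,\\ 2\gamma-\gamma^2/\mu,&\mu\ge\gamma.\end{cases}
\]
This function is concave and vanishes at $0$. It is therefore subadditive, and $\Psi(\mu)/\mu$ is nonincreasing. Also $2\gamma-\gamma^2/\mu\le\Psi(\mu)\le\mu$ for all $\mu>0$.

\begin{lem}\label{le:psi}
For any choice of root, every branch $B$ in the construction of the tree has $r_B\ge\Psi(\mu_B)$.
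\end{lem}

\begin{proof}
We use induction. A single location has $r_B\ge\mu_B$ by \eqref{eq:leaf}. For a union, the claim follows from subadditivity. Let $B$ extend $B_0$ by an edge $e$ of length $\ell$. If $z_e\le1$, apply Proposition~\ref{pr:branch}. If $z_e>1$, then
\[
r_B=r_{B_0}+z_e\ell/V\ge\Psi(\mu_{B_0})+\Psi(\ell/V)\ge\Psi(\mu_B).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:tree}}

Let $W=H+\xi\Lambda$ be the total weight. We choose the root as follows. Suppose that deleting some edge leaves two components, each of weight at most $W/2$. Then subdivide that edge at the point that has weight $W/2$ on each side, and make this point the root. If there is no such edge, direct every edge towards its component of weight greater than $W/2$, and take a vertex with no outgoing edge.

In either case the tree is a union of \emph{root branches}, each of which is an extension of weight at most $W/2$ or a single location. Every root branch satisfies
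\[
r_B\ge\frac{2w(B)}W\,\Psi\Big(\frac W{2V}\Big).
\]
For an extension, this follows from Lemma~\ref{le:psi} and the monotonicity of $\Psi(\mu)/\mu$. For a single location, it follows from $r_B\ge\mu_B$ and $\Psi(\mu)\le\mu$. Adding over the root branches gives
\[
\frac12\ge\Psi\Big(\frac W{2V}\Big)\ge2\gamma-\frac{2\gamma^2V}W,
\qquad\text{that is,}\qquad V\ge\frac{4\gamma-1}{4\gamma^2}\,W .
\]
The two choices of $(\xi,\gamma)$ yield
\begin{equation}\label{eq:two}
V\ge0.9804\,(\Lambda+H)\qquad\text{and}\qquad V\ge H+\Lambda\ln2 .
\end{equation}

It remains to prove $V\ge\Lambda+H-\Delta/2$. Use the first pair and its root, so that $W=\Lambda+H$ and, by \eqref{eq:two}, $\gamma V\ge0.43W$. We may assume $V<W$.

Call an edge \emph{light} if the extension of which it is the top edge has weight at most $\gamma V$, and \emph{heavy} otherwise. After subdividing edges, we may assume that the branch below each heavy edge has weight at least $\gamma V$. Every edge above a heavy edge is heavy. There is no room for three disjoint branches of weight at least $0.43W$ in the tree, or for two in a root branch of weight at most $W/2$. The heavy edges therefore form a path, possibly empty. This path extends to one between two leaves, so its length $L$ is at most $\Delta$.

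We claim that $z_e>1/2$ for every heavy edge $e$. Cutting $e$ at its midpoint splits the tree into two extensions $A_1$ and $A_2$, each of weight at most $0.57W$. Thus $\gamma/\mu_{A_j}\ge43/57>1/\sqrt2$, and for each $A_j$ the right side of \eqref{eq:branch} decreases in $y$ on $[0,1/\sqrt2]$. If $z_e\le1/2$, Proposition~\ref{pr:branch} would give
\[
1=r_{A_1}+r_{A_2}\ge\frac W{2V}+4\gamma\Big(1-\frac1{\sqrt2}\Big)>0.5+0.51,
\]
which is impossible.

The heavy edges thus take at least a fraction $L/(2V)$ of the time. The rest of the tree has weight $W-L$. It consists of maximal extensions with light top edges, and of single locations. Each of these has $r_B\ge\mu_B$, by Lemma~\ref{le:psi} or by \eqref{eq:leaf}. Hence $1\ge L/(2V)+(W-L)/V$, and so $V\ge W-\Delta/2$. Together with \eqref{eq:two}, this proves the theorem. \qed

\section{A General Network}\label{sec:general}

A family of sets is \emph{laminar} if any two of its members are disjoint or nested. The dual of \eqref{eq:HK} has an optimal solution with laminar support; see \citet{stv} or Lemma 1 in the arXiv version of \citet{tv}. Explicitly, there are real numbers $\pi_i$, a laminar family $\mathcal L$ of nonempty proper subsets of $[n]$, and numbers $\ell_S\ge0$ such that
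\begin{equation}\label{eq:dual}
\sum_{S\in\mathcal L}\ell_S=H,\qquad
\rho_{ij}:=\sum_{S\in\mathcal L:\ |S\cap\{i,j\}|=1}\ell_S\ \le\ d_{ij}+\pi_j-\pi_i\quad(i\ne j).
\end{equation}
We read $\mathcal L$ as a tree, and $\pi_i$ as a shift of the clock at location $i$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bound \eqref{eq:upper} was proved in Section~\ref{sec:simple}. For \eqref{eq:lower}, add the missing singletons to $\mathcal L$ with $\ell_S=0$. Join each $S\in\mathcal L$ by an edge of length $\ell_S$ to the smallest member of $\mathcal L\cup\{[n]\}$ that strictly contains it. This gives a tree of total length $H$ whose leaves are the singletons. Place location $i$ at the leaf $\{i\}$. The distance from $i$ to $j$ in the tree is $\rho_{ij}$. Adding \eqref{eq:dual} for $(i,j)$ and $(j,i)$ shows that $\rho_{ij}\le\Delta$.

Take a cyclic schedule for the original problem, extended periodically to all real times. For each $i$, shift every visit to $i$ later by $\pi_i$. The searches at each location are merely translated in time, so no $v_i$ changes. The gap between a visit to $i$ and the following visit, to $j\ne i$, becomes $d_{ij}+\pi_j-\pi_i\ge\rho_{ij}\ge0$. Prolong the search at $i$ until this gap equals $\rho_{ij}$. Doing so cannot increase any detection time.

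We now have a cyclic schedule on the tree whose value is no larger than that of the original. Theorem~\ref{th:tree} and Lemma~\ref{le:cyclic} give \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The inequalities in (a) follow from Theorem~\ref{th:main} with $u=1$, since $(\coth1)/0.98<1.34$. We check that $D=2H$ for the two kinds of network. Take a feasible $f$ in \eqref{eq:HK} and route it along shortest paths.

In a tree network, each edge that separates locations carries at least one unit in each direction. A depth-first tour crosses just these edges, once in each direction. So $f$ costs at least $D$.

In a symmetric ring of circumference $R$, any two edges form a cut, so together they carry at least two units. If every edge carries at least one unit, then $f$ costs at least $R\ge D$. Otherwise some edge, of length $\ell$, carries $1-t$ units with $0<t\le1$, and every other edge carries at least $1+t$. The cost is then at least $(1-t)R+2t(R-\ell)$. This is at least $D$, because there are closed walks through all locations of lengths $R$ and $2(R-\ell)$.

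For (b), suppose a tour has length at most $2\alpha H$. Theorem~\ref{th:main} with $u=\alpha$ gives a simple cycle of value at most
\begin{equation}\label{eq:alpha}
\frac{\alpha\coth\alpha}{0.98}\,V^* .
\end{equation}
For symmetric metric travel times, Christofides' algorithm finds a tour within $3/2$ times the value of the subtour relaxation \citep{wolsey}. The degree constraints of that relaxation can be dropped without changing its value \citep{gb}, so this value is $2H$. With $\alpha=3/2$, the factor in \eqref{eq:alpha} is below $1.7$. In the asymmetric case, \citet{tv} achieve any fixed $\alpha>22$ in polynomial time, and $\alpha=22.5$ gives a factor below $23$.
\end{proof}

By \eqref{eq:alpha}, any improved rounding of \eqref{eq:HK} improves the patrol guarantee as well. See \citet{vygen} and \citet{hy} for recent progress on the asymmetric tour problem.

\section{Examples}\label{sec:examples}

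\subsection{Sharpness of the Constants}

Let $\kappa=\sinh1\cosh1-1$. The tangent to $\tanh$ at $1$ gives $\tanh u\le(\kappa+u)/\cosh^21$ for $u>0$. Equivalently,
\begin{equation}\label{eq:tangent}
(\kappa+u)\coth u\ge(\kappa+1)\coth1 .
\end{equation}

\begin{exmp}\label{ex:ring}
\emph{The constant in $V^*\le(\Lambda+D/2)\coth1$ is best possible.}
Place $n$ locations with detection rate $n$ at equal spacing on a ring of circumference $2\kappa$. Then $\Lambda=1$ and $D=2\kappa$. A simple cycle has length $2\kappa+2u$ for some $u>0$, and searches some location for at most $2u/n$ time units. By \eqref{eq:sandwich} and \eqref{eq:tangent},
\begin{equation}\label{eq:simplelow}
\Vs\ge(1-1/n)^2(\kappa+1)\coth1 .
\end{equation}
Theorem~\ref{th:exact} gives $V^*=\Vs$, so $V^*/(\Lambda+D/2)\to\coth1$ as $n\to\infty$. \hfill$\blacktriangle$
\end{exmp}

\begin{exmp}\label{ex:star}
\emph{On a tree, the best simple cycle can lose a factor approaching $\coth1$.}
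Take a star with $2n$ leaves. There are $n$ near locations, with edge length $n^{-3}$ and detection rate $n$. There are $n$ far locations, with edge length $\kappa/n$ and detection rate $n^3$. The argument of Example~\ref{ex:ring}, applied to the near locations, again gives \eqref{eq:simplelow}.

Now consider a pattern of $n$ rounds. Round $j$ searches the $j$th far location for $n^{-2}$ time units, and then searches each near location, in a fixed order, for $2n^{-2}$ time units. Each round lasts $c_0=2(\kappa+1)/n+3n^{-2}$. By \eqref{eq:sandwich}, the value is at most
\[
\max\Big\{\frac{c_0}2\coth\frac1n,\ \frac{nc_0}2\coth\frac n2\Big\}\longrightarrow\kappa+1 .
\]
Hence $\liminf\Vs/V^*\ge\coth1$. In this example $\Delta/(2\Lambda+D)\to0$. By Corollary~\ref{cor:main}(a), the worst-case ratio on trees in this limit is therefore exactly $\coth1$. \hfill$\blacktriangle$
\end{exmp}

\begin{exmp}\label{ex:line}
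\emph{The constant in $V^*\ge H+\Lambda\ln2$ is best possible, so $V^*\ge\Lambda+H$ can fail.}
Fix $s>\ln2$, and choose $b>0$ so large that $1+2be^{-s}\le s+b$. Take four locations on a line, with successive distances $b,d,b$ and detection rates $d,1,1,d$. Then $H=d+2b$ and $\Lambda=2+2/d$. We let $d\to\infty$. The patroller performs the block of visits
\[
(2,s),\ (1,d^{-1/2}),\ (2,d^{1/4}),\ (1,d^{-1/2}),\ (2,s),
\]
then its mirror image at locations $3$ and $4$, and repeats. A block lasts $x=O(d^{1/4})$, and $c=2d+2x$. Put $y=c-x$.

Fix $i\in\{1,2\}$. Let $Q(t)$ be the probability that an attacker present at $i$ when the block starts is undetected $t$ time units later, and let $J=\int_0^xQ$. For $i=1$ we have $J\le s+b+o(1)$. For $i=2$ we have $J\le1+2be^{-s}+o(1)\le s+b+o(1)$. Also $Q(x)\le e^{-d^{1/4}}$ and $\Gamma_i=O(d)$ uniformly, so survival through a whole block contributes $o(1)$ to $\int_0^c\Gamma_i$.

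Arrivals outside the block therefore contribute $y^2/2+yJ+o(1)$ to this integral. The block reads the same backwards, so an attacker who arrives $t$ time units before its end survives to the end with probability $Q(t)$. Arrivals during the block thus contribute at most $x^2+J(y+J)+o(1)$. Since $y^2/(2c)=d+x^2/(2c)$,
\[
v_i\le d+2J+o(1)\le H+s\Lambda+o(1).
\]
The same bound holds at locations $3$ and $4$, and $s$ can be arbitrarily close to $\ln2$. \hfill$\blacktriangle$
\end{exmp}

\subsection{Numerical Demonstration}

Table~\ref{tab:scen} applies \eqref{eq:lower} to the three-location scenarios of \citet{mellor}. The row $\Lambda$ is the lower bound obtained by ignoring travel. In scenario (g), for instance, that bound leaves a gap of a factor greater than $4.6$, while \eqref{eq:lower} shows that their best pattern is within $10\%$ of optimal. In scenarios (a) and (b), Theorem~\ref{th:exact} shows that the best simple cycle is exactly optimal.

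\begin{table}[htb]
\centering
\begin{tabular}{l|cccccccc}
Scenario&(a)&(b)&(c)&(d)&(e)&(f)&(g)&(h)\\\hline
$\Lambda$&3&1.5&2.5&3&1.5&2.5&3&3\\
$H$&1.5&1.5&1.5&2&2&2&10.1&10.5\\
Lower bound \eqref{eq:lower}&4.41&2.94&3.92&4.90&3.43&4.41&12.838&13.23\\
Best reported value&5.333&3.540&4.723&5.657&3.865&5.048&14.008&14.830
\end{tabular}
\caption{The lower bound and the best values reported by \citet{mellor}.}\label{tab:scen}
\end{table}

\section{Conclusions}\label{sec:conc}

For travel times satisfying the triangle inequality, the optimal value of the patrol problem is $\Lambda+H$ up to an absolute constant factor. On lines, trees and symmetric rings it lies between $0.98$ and $\coth1$ times this quantity, and no schedule improves on an explicit simple cycle by more than a factor $1.34$.

Some questions remain. We have not found the best replacement for $0.98$, although Example~\ref{ex:line} shows that it is less than $1$. The supremum of $\Vs/V^*$ over all trees lies between $\coth1$ and $1.34$, and we have determined it only in the limit of small diameter. We do not claim that the factors $1.7$ and $23$ are tight. Exactly optimal schedules for general networks are still unknown.

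\section{Appendix}

\subsection{Proof of Lemma~\ref{le:profile}}

The integral condition is equivalent to $e^{-2au}=(1-a)^2/(1+a^2)$, that is, to $u=U(a)$, where
\[
U(a)=-\frac{\ln(1-a)}a+\frac{\ln(1+a^2)}{2a}.
\]
The first term is a power series with positive coefficients. On $(0,1)$ the second has derivative
\[
\frac1{1+a^2}-\frac{\ln(1+a^2)}{2a^2}\ge\frac12-\frac12=0 .
\]
Thus $U$ increases continuously from $1$ to $\infty$ on $(0,1)$, and we choose $a$ with $U(a)=u$. The series for the two logarithms give
\[
u\ge\Big(1+\frac a2+\frac{a^2}3\Big)+\Big(\frac a2-\frac{a^3}4\Big)\ge1+a .
\]

We first show that $e^{-a\sigma}\ge2-2\varepsilon-u$ for $\sigma\le u$. This is clear if $u\ge2$. If $u<2$, then $\varepsilon=0.07(u-1)$. Using $a(1-a)\le1/4$, we get
\[
e^{-a\sigma}\ge\frac{1-a}{\sqrt{1+a^2}}\ge(1-a)\Big(1-\frac{a^2}2\Big)\ge1-\frac{9a}8\ge1-1.14(u-1)=2-2\varepsilon-u .
\]

We next show that $e^{-a\sigma}\ge1-\varepsilon-\sigma/2$. If $a\le1/2$, this follows from $e^{-a\sigma}\ge1-a\sigma$. If $a>1/2$, the maximum of $1-\sigma/2-e^{-a\sigma}$ over $\sigma\ge0$ is
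\[
\theta(a)=1-\frac{1+\ln(2a)}{2a}.
\]
Since $\theta'(a)=\ln(2a)/(2a^2)$, the function $\theta$ increases on $[1/2,1]$, and so $\theta(a)\le\theta(1)=(1-\ln2)/2$.

It remains to check that $\theta(a)\le G(a)$, where $G(a)=0.07(U(a)-1)$. Direct evaluation gives the following bounds, with $\theta$ rounded up and $G$ rounded down.
\begin{center}
\small
\begin{tabular}{c|ccccccccccc}
$a$&.50&.69&.76&.80&.83&.85&.87&.89&.92&.95&1\\\hline
$\theta(a)\le$&0&.0420&.0667&.0813&.0923&.0997&.1070&.1143&.1252&.1359&.1535\\
$G(a)\ge$&.0426&.0685&.0824&.0924&.1015&.1086&.1168&.1265&.1455&.1744&
\end{tabular}
\end{center}
For any two consecutive entries $a'<a''$ of the first row, the table shows that $\theta(a'')\le G(a')$. Both functions are increasing, so every $a\in[a',a'')$ satisfies
\[
\theta(a)\le\theta(a'')\le G(a')\le G(a).
\]
These intervals cover $[1/2,1)$, and the lemma follows. \qed

\end{document}
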